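# Sample Complexity of Information and Energy Transmission without Regularity of the Harvesting Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous information and energy transmission (SIET) often has to be designed from noisy measurements of the harvesting function. Existing guarantees reconstruct this function and need it to be smooth or of bounded variation. In this work, it is only bounded and measurable. The design, which may be discrete, is compared with the best input whose density with respect to a reference measure is bounded by a given constant. Let $\eta_k$ be the supremum of the least eigenvalue of the confusion matrix of $k$ input symbols, and let $k_m$ be the largest $k$ with $\eta_k^2\ge k/m$. Suppose that the channel has finite capacity and no isolated symbols, and that $\eta_k$ decays at least polynomially. We show that the minimax loss from $m$ samples, at the worst rate and reference measure, is $\sqrt{k_m/m}$ up to logarithmic factors, and that nonadaptive sampling attains it. Without the decay condition, we still determine the optimal polynomial exponent. For the Gaussian channel on $[0,1]^n$ with an invertible gain matrix and Lebesgue reference measure, the minimax loss at the worst rate is $\Theta(m^{-1/2}(\log m/\log\log m)^{n/2})$.

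**Index Terms:** energy harvesting, capacity-energy function, sample complexity, confusion matrix

## I. Introduction

Batteryless tags, remote sensors and implants draw both data and power from the signal that they receive. The limit of such simultaneous information and energy transmission (SIET) is the capacity-energy function [1]. It depends on the channel and on the harvesting function, which gives the energy delivered by each symbol.

The harvesting function of a real circuit is rarely known. One line of work derives approximate circuit models [2], and another fits neural networks to measurements [3]. Neither tells a designer how many measurements are needed to come close to the optimal system.

Seo and Varshney [4] studied that question for smooth harvesting functions. Seo and Kim [5] treated functions of bounded variation on $[0,1]$ and inputs of bounded density. They reconstruct the function by wavelets from $m$ noisy samples on a regular grid, and the resulting design loses $\mathcal O(m^{-1/3}\sqrt{\log m})$ in energy. They leave multidimensional inputs open. In both works, the rate is that of a regression problem, and so it is set by the regularity of the circuit.

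This work shows that regularity is unnecessary, and that without it the rate is set by the channel. We keep the benchmark of [5], namely the best input of bounded density under full knowledge. We give the designer two further freedoms: to choose where to measure, with repetition, and to transmit a finite constellation. The harvesting function is any measurable function with values in $[0,1]$. The results use a sequence $\eta_k$ that measures how well the channel resolves mixtures of $k$ symbols, and its tail sum $\tau_k=\sum_{j\ge0}(j+1)\eta_{2^jk}$.

- For every channel, feasible rate and $k$, a nonadaptive experiment gives information loss $\mathcal O(\tau_k+1/m)$ and expected energy loss $\mathcal O(\sqrt{k/m})$ (Theorem 1).

- Suppose that the channel has finite capacity and no isolated symbols, and take the worst rate and reference measure. Then no adaptive experiment has a better polynomial exponent. If $\eta_k$ decays at least polynomially, the upper and lower bounds agree up to logarithmic factors (Theorems 2 and 3).

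- With Lebesgue reference measure and the worst rate, the minimax loss is $\Theta(m^{-1/2}(\log m/\log\log m)^{n/2})$ for nondegenerate Gaussian channels on $[0,1]^n$. It is $\Theta(m^{-4/9})$ for Laplace noise on $[0,1]$. For scalar inputs, assuming bounded variation does not improve these orders (Theorem 4).

These rates do not conflict with the $m^{-1/3}$ lower bound stated in [5], which concerns predicting the optimal energy from samples on a regular grid.

Several ingredients have precedents. Without the rate constraint, our problem is an infinitely-armed bandit problem [6]. Sampling groups of arms of geometrically growing size is a known device there [7]–[9], and bounded-density benchmarks appear in [10]. The rate constraint requires a whole constellation of good symbols that jointly carry information, and this is the source of the dependence on the channel. The size of near-optimal constellations, with no unknown function to learn, is studied in [11]–[13]. Our analysis uses repeated halving in the spirit of discrepancy theory and kernel thinning [14], [15].

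Section II formulates the problem and defines $\eta_k$. Section III analyzes a nonadaptive scheme, and Section IV proves lower bounds for all adaptive schemes. Section V evaluates specific channels, and Section VI concludes.

## II. Background and Formulation

### A. Energy-Capacity Function

A memoryless channel $W$ between standard Borel alphabets maps $x\in\mathcal X$ to an output law $W_x$. An input law $P$ has output law $PW$ and mutual information $I(P)$, in nats. Write
$$C=\sup_P I(P),\qquad \overline D=\sup_{x,x'}D(W_x\|W_{x'}).$$
Let $H^2=\int(\sqrt p-\sqrt q)^2$ denote squared Hellinger distance. We use the standard facts [16] that $H^2\le D\le\chi^2$, that $H^2\le\|p-q\|_1$, and that
$$\int D(W_x\|Q)\,dP(x)=I(P)+D(PW\|Q).\tag{1}$$
The bound $D\le\chi^2$ also gives
$$D(Q'\|Q)\le b\,\|Q'-Q\|_1\quad\text{if } Q'\le bQ.\tag{2}$$

Fix a reference probability measure $\mu$ on $\mathcal X$ and a constant $c\ge2$. For a measurable harvesting function $\beta:\mathcal X\to[0,1]$, define
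$$B_\beta(R)=\sup\{\mathbb E_P\beta:\ P\le c\mu,\ I(P)\ge R\}.$$
A rate $R$ is *feasible* if some $P$ meets both constraints. The benchmark of [5] is the case where $\mu$ is Lebesgue measure on $[0,1]$.

### B. Problem Formulation

A scheme knows $W,\mu,c,R$ and the noise level $\sigma>0$. It chooses at most $m$ points $x_t$, possibly adaptively and at random, and observes $\beta(x_t)+Z_t$ with independent $Z_t\sim\mathcal N(0,\sigma^2)$. It then returns an input law $\widehat P$, from which the codebook is drawn. Its energy and information losses are
$$\Delta_{\sf E}=\big(B_\beta(R)-\mathbb E_{\widehat P}\beta\big)_+,\qquad \Delta_{\sf I}=\big(R-I(\widehat P)\big)_+.$$
The minimax losses are
$$\Delta_m(\mu)=\sup_{R\text{ feasible}}\ \inf_{\text{schemes}}\ \sup_\beta\ \mathbb E[\Delta_{\sf E}+\Delta_{\sf I}],\qquad \Delta_m^*=\sup_\mu\Delta_m(\mu).$$
Unless a constant is called universal, it may depend on $W$, $c$ and $\sigma$.

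The density bound applies to the benchmark but not to the design. Both choices are needed for arbitrary $\beta$ on a continuous alphabet. An unrestricted benchmark could use a single point that is never measured, while a design with a density gives no mass to the points that were measured.

Our lower bounds assume that $W$ has *no isolated symbols*: for every $x$ and $t>0$, infinitely many $x'$ satisfy $\|W_x-W_{x'}\|_1<t$. Every additive-noise channel on $[0,1]^n$ whose noise has a density satisfies this.

### C. Confusion Matrices

Take a list $x_1,\dots,x_n$, with repetitions allowed, and let $f_i$ be the density of $W_{x_i}$ with respect to a common measure. The *confusion matrix* $G$ of the list is given by
$$G_{il}=\int\frac{f_if_l}{\sum_jf_j},\qquad\text{so that}\qquad h^{\sf T}Gh=\int\frac{(\sum_ih_if_i)^2}{\sum_if_i}.\tag{3}$$
For equiprobable symbols, $G_{il}$ is the probability that a decoder sampling from the posterior returns $l$ when $i$ was sent. The nontrivial eigenvalues of $G$ are the principal inertia components of the input and output [17]. Define
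$$\eta_k=\sup_{x_1,\dots,x_k}\lambda_{\min}(G),\qquad \tau_k=\sum_{j\ge0}(j+1)\eta_{2^jk},\qquad k_m=\max\{k:\eta_k^2\ge k/m\}.$$

Deleting points decreases the denominator in (3). Hence the confusion matrix of a sublist dominates the corresponding principal submatrix of $G$. In particular, $1=\eta_1\ge\eta_2\ge\cdots$ and $1\le k_m\le m$.

## III. Nonadaptive Samples

This section bounds the losses of a scheme that measures a few points very often and many points rarely. Two propositions are needed. The first shows that $\eta_k$ also controls the spectra of much longer lists. Throughout, $A=2^{18}$.

**Proposition 1.** *Let $k,L\ge1$ be integers. The confusion matrix of any list of at most $ke^L$ points has at most $384kL$ eigenvalues larger than $AL\eta_k$.*

*Proof:* See Appendix A. ∎

The second moves almost all the mass off a random half of a list, with no loss of energy and little loss of information.

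**Proposition 2.** *Let $P$ be a probability vector on a finite list. Suppose that $n$ of its points, called active, have the same weight $\omega>0$, and that their confusion matrix has at most $d-3$ eigenvalues larger than $\Lambda\ge0$. Let the active points lie in disjoint pairs of points of the list, and let an independent fair coin select a loser in each pair. Let $0<\delta\le1$. Given the coins, the active weights can be changed to values in $[0,(2+\delta)\omega]$ so that:*

1. *the total mass and $\mathbb E_P\beta$ are unchanged, and $I(P)$ decreases by at most $4\Lambda$;*
2. *all but at most $d$ of the new weights equal $0$ or $(2+\delta)\omega$;*
3. *the expected total weight of the active losers is at most $\frac{3\omega}{\delta}\log\sum_{i\le d}\binom ni$.*

*Proof:* See Appendix B. ∎

### A. Sampling and Design

Fix $k\ge1$ and let $N_j=2\lceil c\rceil k2^j$. Draw $X_1,X_2,\dots$ independently from $\mu$. The *level* of $X_i$ is the least $j\ge0$ with $i\le N_j$. Put
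$$s_j=(j+1)\sqrt{2N_j/m},\qquad \sigma_j=\sqrt2\,\sigma s_j,\qquad t_j=\sqrt{2\log(N_j/k)},$$
and let $\iota=64A\tau_k+1/m$. The scheme has three steps.

1. Measure each point of level $j$ exactly $\lfloor s_j^{-2}\rfloor$ times. This uses at most $\sum_jm/(2(j+1)^2)\le m$ samples. The sample mean of a measured point has standard deviation at most $\sigma_j$.
2. Give a measured point $X_i$ of level $j$ the score $\widehat\beta_i=(\text{sample mean})-\sigma_jt_j$. Give unmeasured points the score $0$.
3. Call a finitely supported probability vector $p$ on the sequence *admissible* if $I(p)>R-\iota$ and $p_i<6/(k2^j)$ for every point of level $j$. Return an admissible $\widehat p$ whose score $\sum_i\widehat p_i\widehat\beta_i$ is within $1/m$ of the supremum.

Restricting to rational weights does not change the supremum and makes the last choice measurable.

### B. Energy and Information Losses

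**Theorem 1.** *For every channel, every $\mu$, every feasible $R$, every measurable $\beta:\mathcal X\to[0,1]$ and every $k$, an admissible vector exists almost surely. The scheme satisfies*
$$\Delta_{\sf I}\le64A\tau_k+\frac1m\quad\text{a.s.},\qquad \mathbb E\Delta_{\sf E}\le A'\big(1+\sigma\sqrt{\log c}\big)\sqrt{\frac{ck}m},$$
*where $A'$ is universal.*

*Proof:* We construct an admissible vector $p^\circ$ that has nearly optimal energy and little mass at high levels. It depends on $\beta$ and serves only in the analysis.

Choose $P^*\le c\mu$ with $I(P^*)\ge R$ and $\mathbb E_{P^*}\beta>B_\beta(R)-1/m$. Fix a large $J$ and let $M=k2^J$. Draw $N_J$ points from $\mu$, and accept each point $x$ independently with probability $c^{-1}\frac{dP^*}{d\mu}(x)$. The expected number accepted is at least $2M$. If at least $M$ are accepted, the first $M$ are independent draws from $P^*$. Let $P_M$ be their empirical law.

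Mutual information is the supremum of its values over finite quantizations of both alphabets [16]. Apply the law of large numbers to a nearly optimal quantization and to $\beta$. This shows that the event
$$\mathcal G_J=\{P_M\text{ exists},\ I(P_M)>R-1/m,\ \mathbb E_{P_M}\beta>B_\beta(R)-1/m\}$$
has probability tending to one as $J\to\infty$.

Order the points by a tournament. At stage $j=J,\dots,1$, pair the $N_j$ surviving points, select losers by fair coins, and assign the losers to level $j$. The last $N_0$ survivors form level $0$. The resulting permutation is independent of the points, so the ordered points may serve as $X_1,\dots,X_{N_J}$.

On $\mathcal G_J$, start from $P_M$, whose $M$ points are active with weight $\omega_J=1/M$. At stage $j$, apply Proposition 2 with $\delta=j^{-2}$, and put $\omega_{j-1}=(2+j^{-2})\omega_j$. The active winners with new weight $\omega_{j-1}$ remain active. All other weights are frozen from then on. Since $\prod_j(1+j^{-2}/2)<3$,
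$$\frac1{k2^j}\le\omega_j<\frac3{k2^j}.$$
Thus at most $k2^j$ points are active at stage $j$. Proposition 1, with $L=j$ and with $k2^{\lfloor j/4\rfloor}$ in place of $k$, permits the values
$$d_j=387jk2^{\lfloor j/4\rfloor},\qquad \Lambda_j=Aj\,\eta_{k2^{\lfloor j/4\rfloor}}.$$

Let $p^\circ$ be the final vector. It has the same energy as $P_M$. Its mutual information is smaller by at most
$$4\sum_{j\ge1}\Lambda_j=4A\sum_{l\ge0}(16l+6)\eta_{2^lk}\le64A\tau_k.$$
A point of level $j\ge1$ has weight at most $\omega_{j-1}$, and a point of level $0$ has weight at most $\omega_0$. So $p^\circ$ is admissible on $\mathcal G_J$. The scheme does not depend on $J$, and hence admissible vectors exist almost surely. The bound on $\Delta_{\sf I}$ follows from admissibility.

Let $F_j$ be the mass frozen at stage $j$. For $n\le k2^j$ we have $\log\sum_{i\le d_j}\binom ni\le(j+1)d_j$. Parts 2 and 3 of Proposition 2 therefore give, with a universal constant,
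$$\mathbb E[F_j\mid\mathcal G_J]\le d_j\omega_{j-1}+3j^2(j+1)d_j\omega_j=\mathcal O(j^42^{-3j/4}).\tag{4}$$

Write $\beta_i=\beta(X_i)$. Comparing the scores of $\widehat p$ and $p^\circ$ shows that, on $\mathcal G_J$,
$$\Delta_{\sf E}\le\frac2m+\sum_ip_i^\circ(\beta_i-\widehat\beta_i)_++\sum_i\widehat p_i(\widehat\beta_i-\beta_i)_+.\tag{5}$$

For the first sum, note that $p^\circ$ is independent of the measurement noise. At level $j$, the mean of $(\beta_i-\widehat\beta_i)_+$ over the noise is at most
$$e_j:=s_j+\sigma_j(t_j+1)=\mathcal O\Big((j+1)^{3/2}2^{j/2}\big(1+\sigma\sqrt{\log c}\big)\sqrt{ck/m}\Big).$$
This includes the unmeasured levels, where $s_j>1$. The sequence $e_j$ increases, and a point frozen at stage $j$ has level at most $j$. The first sum thus has conditional mean at most $e_0+\sum_je_j\mathbb E[F_j\mid\mathcal G_J]$. By (4), this has the claimed order.

For the second sum, use the bounds on $\widehat p_i$ and the inequality $\mathbb E(Z-t)_+\le e^{-t^2/2}$ for a standard normal $Z$. Its mean is at most
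$$\sum_j\frac6{k2^j}N_j\sigma_je^{-t_j^2/2}=6\sum_j2^{-j}\sigma_j=\mathcal O\big(\sigma\sqrt{ck/m}\big).$$
Outside $\mathcal G_J$ we have $\Delta_{\sf E}\le1$. Letting $J\to\infty$ completes the proof. ∎

Below capacity, the rate constraint can be met exactly.

**Corollary 1.** *If $R<C<\infty$ is feasible, some nonadaptive scheme has $\Delta_{\sf I}=0$ and*
$$\mathbb E\Delta_{\sf E}\le A'\big(1+\sigma\sqrt{\log c}\big)\sqrt{ck/m}+\frac{2\iota}{C-R}.$$

*Proof:* Choose $P_0$ with $I(P_0)\ge(R+C)/2$. Return $(1-t)\widehat P+tP_0$, where $t=\min\{1,2\iota/(C-R)\}$. By concavity, its mutual information is at least $R$. Its energy is smaller than that of $\widehat P$ by at most $t$. ∎

## IV. Adaptive Samples

This section shows that adaptive sampling cannot do much better. The idea is to hide one slightly better symbol in each of $k$ groups of nearly identical symbols, and to force the design to use many groups. The first proposition supplies suitable groups.

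**Proposition 3.** *Let $\theta_0=10^{-4}$. Suppose that $2k$ points have a confusion matrix with least eigenvalue at least $\eta>0$. Then some $k$ of them, with uniform law $U$, have the following property. Every law $\pi$ on these $k$ points with $H^2(\pi W,UW)\le\theta_0\eta$ gives mass at least $1/(2k)$ to each of at least $\theta_0k$ points.*

*Proof:* See Appendix C. ∎

For the second proposition, let $b=\lfloor c\rfloor$. Let $\mathcal C_{i,l}$, for $i\le k$ and $l\le b$, be disjoint sets of $\mu$-measure $1/(bk)$. Call $\mathcal C_i=\bigcup_l\mathcal C_{i,l}$ a *cell*, and let $\mathcal C=\bigcup_i\mathcal C_i$. For $a\in\{1,\dots,b\}^k$, put
$$S_a=\bigcup_i\mathcal C_{i,a_i},\qquad P_a=\mu(\cdot\mid S_a),\qquad Q=\mu W,\qquad g(x)=D(W_x\|Q).$$

**Proposition 4.** *Let $L\ge1$, $\gamma>0$, $\zeta>0$ and $0<\theta\le1$. Assume that:*

- *(a) either $L\ge\overline D$, or $\zeta\le1$, $L\ge C+\log(1/\zeta)$ and $g\le L$ on $\mathcal C$;*
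- *(b) $|I(P_a)-I(\mu)|\le\zeta$ and $D(P_aW\|Q)\le\zeta$ for all $a$;*
- *(c) every $P$ on $\mathcal C$ with $D(PW\|Q)\le\gamma$ has $P(\mathcal C_i)\ge1/(2k)$ for at least $\theta k$ cells.*

*Define*
$$\epsilon=\min\Big\{\frac14,\ \frac\gamma L,\ \frac{\theta^{3/2}\sigma}{24}\sqrt{\frac{ck}m}\Big\},\qquad \beta_a=\Big(\frac34-\frac g{4L}\Big)\mathbf 1_{\mathcal C}+\epsilon\mathbf 1_{S_a}.$$
*At the feasible rate $R=\min_aI(P_a)$, every adaptive scheme has $\mathbb E[\Delta_{\sf E}+\Delta_{\sf I}]\ge\theta\epsilon/64-\zeta/L$ for some $\beta_a$.*

*Proof:* See Appendix D. ∎

### A. Lower Bound

**Theorem 2.** *If $W$ has finite capacity and no isolated symbols, then*
$$\Delta_m^*=\Omega\big(\sqrt{k_m/m}\,/\log m\big).$$
*If in addition $\overline D<\infty$, then $\Delta_m^*=\Omega(\sqrt{k_m/m})$.*

*Proof:* Let $\eta=\frac12\sqrt{k_m/m}$. If $k_m\ge2$, let $k=\lfloor k_m/2\rfloor$. Then $\eta_{2k}>\eta$, and Proposition 3 gives $k$ points with uniform law $U$. If $k_m=1$, let $k=1$ and take any point, for which the property in Proposition 3 is trivial.

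For the $i$th point, choose $b$ symbols whose output laws are within $L_1$-distance $t$ of its output law, with all $bk$ symbols distinct. Let these be the singletons $\mathcal C_{i,l}$, and let $\mu$ be uniform on them. Set $\zeta=1/m$, $\theta=\theta_0$ and $\gamma=\theta_0\eta/2$.

On $\mathcal C$ we have $g\le\log(bk)$. Hence (a) holds with $L=1+C+\log(bm)$. If $\overline D<\infty$, it also holds with $L=1+\overline D$.

For a fixed finite input law, mutual information is $L_1$-continuous in the output laws. Thus $I(P_a)$ and $I(\mu)$ tend to $I(U)$ as $t\to0$. Also, $D(P_aW\|Q)\le2bt$ by (2). So (b) holds for small $t$.

For $P$ on $\mathcal C$, put $\pi_i=P(\mathcal C_i)$. Then $H(\pi W,UW)\le H(PW,Q)+2\sqrt t$. For small $t$, Proposition 3 gives (c).

Proposition 4 now gives a loss of $\Omega(\sqrt{k_m/m}/L)-1/(mL)$, and the second term is negligible. ∎

### B. Minimax Loss

Combining the two bounds gives the main result.

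**Theorem 3.** *Let $W$ have finite capacity and no isolated symbols.*

1. *If $\eta_k=\mathcal O(k^{-\alpha})$ for some $\alpha>0$, then*
$$\Omega\Big(\frac1{\log m}\sqrt{\frac{k_m}m}\Big)\le\Delta_m^*\le\mathcal O\Big(\log^2m\,\sqrt{\frac{k_m}m}\Big).$$
2. *If $\tau_k=\mathcal O(\eta_k)$ and $\overline D<\infty$, then $\Delta_m^*=\Theta(\sqrt{k_m/m})$.*
3. *With no further assumption, let $\alpha=\liminf_k\log(1/\eta_k)/\log k\in[0,\infty]$. Then*
$$\liminf_{m\to\infty}\frac{\log(1/\Delta_m^*)}{\log m}=\frac\alpha{2\alpha+1},$$
*where the right side is $1/2$ if $\alpha=\infty$.*

*Nonadaptive schemes attain all the upper bounds.*

*Proof:* The lower bounds in parts 1 and 2 are Theorem 2. For the upper bounds, apply Theorem 1 with $k=k_m+1$, so that $\eta_k<\sqrt{k/m}$. Part 2 follows at once. In part 1,
$$\tau_k\le\sum_j(j+1)\min\big\{\sqrt{k/m},\ \mathcal O(2^{-\alpha j})\big\}=\mathcal O\big(\sqrt{k/m}\,\log^2m\big).$$

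For part 3, first let $0<\alpha'<\alpha$. Then $\tau_k=\mathcal O(k^{-\alpha'})$, and Theorem 1 with $k\asymp m^{1/(2\alpha'+1)}$ gives $\Delta_m^*=\mathcal O(m^{-\alpha'/(2\alpha'+1)})$. If $\alpha=0$, use instead the trivial bound $\Delta_m^*\le1$.

Next let $\alpha'>\alpha$. Infinitely many $k$ satisfy $\eta_k\ge k^{-\alpha'}$. For such $k$ and $m=\lceil k^{2\alpha'+1}\rceil$, we have $k_m\ge k$. Along these $m$, Theorem 2 gives $\Delta_m^*=\Omega(m^{-\alpha'/(2\alpha'+1)}/\log m)$. If $\alpha=\infty$, use $k_m\ge1$ instead. ∎

## V. Evaluation for Specific Channels

A single test vector in (3) bounds the least eigenvalue, so Theorem 1 is easy to apply. The following covers regular scalar channels with bounded Fisher information.

**Corollary 2.** *If $\mathcal X=[0,1]$ and $H(W_x,W_{x'})=\mathcal O(|x-x'|)$, then $\Delta_m^*=\mathcal O(m^{-2/5})$.*

*Proof:* Among $k\ge2$ points, two lie within distance $1/(k-1)$. Let $h$ equal $1$ and $-1$ on them and $0$ elsewhere. Then $h^{\sf T}Gh$ is at most twice the squared Hellinger distance between their output laws. Hence $\eta_k$ and $\tau_k$ are $\mathcal O(k^{-2})$. Take $k\asymp m^{1/5}$ in Theorem 1. ∎

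Every exponent in $(0,1/2)$ occurs in Theorem 3. To see this, let the output be the first $J$ binary digits of $x\in[0,1)$, where $J$ is random with $\mathbb P[J\ge j]=2^{-\alpha j}$. This channel has finite capacity and no isolated symbols. Taking $2^j$ points with distinct $j$-digit prefixes shows that $\eta_{2^j}\ge2^{-\alpha j}$. Any longer list has two points with the same prefix, so $\eta_{2^j+1}\le2^{-\alpha(j+1)}$. Thus $\eta_k\asymp k^{-\alpha}$.

For two standard channels, we obtain the exact order, and Lebesgue measure is already a worst case.

**Theorem 4.** *Let $\mu$ be Lebesgue measure on $[0,1]^n$.*

1. *If $Y=\mathsf HX+Z$ with $\mathsf H$ invertible and $Z$ standard Gaussian, then $\Delta_m(\mu)$ and $\Delta_m^*$ are*
$$\Theta\bigg(\frac1{\sqrt m}\Big(\frac{\log m}{\log\log m}\Big)^{n/2}\bigg).$$
2. *If $n=1$ and $Y=X+Z$, where $Z$ has density $\frac12e^{-|z|}$, then both are $\Theta(m^{-4/9})$.*

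*For $n=1$, these orders are unchanged if $\beta$ is known to have total variation at most a fixed $K>0$.*

*Proof:* Let $\varphi$ be the noise density.

*Gaussian upper bound.* Given $k$ inputs, let $u_i$ be the points $\mathsf Hx_i$ minus their mean. Then $\|u_i\|\le\rho$, the diameter of $\mathsf H[0,1]^n$. Jensen's inequality gives $\sum_i\varphi(y-u_i)\ge ke^{-\rho^2/2}\varphi(y)$.

If $k>r^n$, some unit vector $h$ satisfies $\sum_ih_iu_i^{\otimes s}=0$ for $0\le s<r$. The usual moment-matching expansion (cf. [11]) gives
$$h^{\sf T}Gh\le\frac{e^{\rho^2/2}}k\sum_{i,l}h_ih_le^{\langle u_i,u_l\rangle}\le e^{\rho^2/2}\sum_{s\ge r}\frac{\rho^{2s}}{s!}.$$
Hence $\eta_k$ and $\tau_k$ are $\exp(-\Omega(k^{1/n}\log k))$. Let $k$ be a large constant times $(\log m/\log\log m)^n$. Then $\tau_k\le1/m$, and Theorem 1 gives the upper bound.

*Laplace upper bound.* Among $k\ge3$ inputs, three lie in an interval of length $\mathcal O(1/k)$. Choose a unit vector $h$ supported on them with $\sum_ih_ie^{x_i}=\sum_ih_ie^{-x_i}=0$. The function $\sum_ih_i\varphi(y-x_i)$ is $1$-Lipschitz and vanishes outside that interval. On the interval, the denominator in (3) is at least $k/(2e)$. So $\eta_k$ and $\tau_k$ are $\mathcal O(k^{-4})$. Take $k\asymp m^{1/9}$.

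*Lower bounds.* We use Proposition 4 with $k=r^n$ cubes of side $1/r$ as cells. Suppose that, for a constant $M$,
$$D(PW\|Q)\le\gamma\quad\Longrightarrow\quad\sum_iP(\mathcal C_i)^2\le M/k.\tag{6}$$
The cells of mass at least $1/(2k)$ carry at least half of the mass. So (6) and the Cauchy–Schwarz inequality give condition (c) with $\theta=1/(4M)$.

To prove (6) for Gaussian noise, let $T_{2r+1}$ be the Chebyshev polynomial and put
$$p(u)=\Big(\frac{\pi\,T_{2r+1}(u)}{2(2r+1)u}\Big)^2.$$
Since $|T_{2r+1}(u)|=|\sin((2r+1)\arcsin u)|$, we have $p\ge1$ for $|u|\le1/(2r)$, and $\int_{-1}^1p=\mathcal O(1/r)$. For a cell with center $z$, the polynomial $v(x)=\prod_lp(x_l-z_l)$ dominates the indicator of the cell, and $\mathbb E_\mu v=\mathcal O(1/k)$.

As a polynomial in $\mathsf Hx$, $v$ has degree $\mathcal O(r)$ and coefficients $e^{\mathcal O(r)}$. Replacing monomials by Hermite polynomials gives $\psi$ with $\mathbb E[\psi(Y)\mid x]=v(x)$ and $\sup_x\mathbb E[\psi(Y)^2\mid x]\le e^{\mathcal O(r\log r)}$. By the Cauchy–Schwarz inequality,
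$$|\mathbb E_Pv-\mathbb E_\mu v|\le e^{\mathcal O(r\log r)}H(PW,Q).$$
Let $r$ be a small constant times $\log m/\log\log m$, and let $\gamma=m^{-1/4}$. Then every cell has $P$-mass $\mathcal O(1/k)$, which gives (6).

For Laplace noise, the kernel $(\sin(kx)/(kx))^2$ exceeds $1/2$ for $|x|\le1/k$. Its Fourier transform is at most $\pi/k$ and vanishes outside $[-2k,2k]$. The transform of $\varphi$ is $1/(1+\xi^2)$. Writing $\phi_P$ for the characteristic function of $P$, Plancherel's theorem gives
$$k\sum_iP(\mathcal C_i)^2\le\int_{-2k}^{2k}|\phi_P|^2=\mathcal O\big(1+k^4\|(P-\mu)*\varphi\|_2^2\big).$$
Since $\varphi\le1/2$, the last squared norm is at most $2H^2(PW,Q)$. So (6) holds with $\gamma=k^{-4}$, and we take $k\asymp m^{1/9}$.

In both cases $\overline D<\infty$. For any constant $L\ge1+\overline D$, condition (a) holds and $\epsilon$ has the claimed order.

It remains to subdivide the cells. Put $K=1$ if $n>1$. For large $m$, choose $\ell\in[4\epsilon/K,8\epsilon/K]$ such that $1/(r\ell)$ is an integer. Cut each cell along the first axis into slabs of width $\ell$, and cut each slab into $b$ equal thinner slabs. Let $\mathcal C_{i,l}$ be the union of the $l$th thin slabs in cell $i$.

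Then $P_a$ and $\mu$ can be coupled within distance $\ell$. The map $x\mapsto W_x$ is Lipschitz in $L_1$. The function $g$ is also Lipschitz, because the density $q$ of $Q$ satisfies $\|\nabla\log q(y)\|=\mathcal O(1+\|y\|)$. By (1) and (2), condition (b) holds with $\zeta=\mathcal O(\epsilon/K)$, where the constant does not depend on $L$.

For a large constant $L$, we get $\zeta/L\le\theta\epsilon/128$, so the loss is $\Omega(\epsilon)$. If $n=1$, then $\mathsf{TV}(\beta_a)\le\mathsf{TV}(g)/(4L)+2\epsilon/\ell$, which is at most $K$ for large $L$. ∎

## VI. Conclusion

We have studied SIET when nothing is known about a bounded harvesting function except noisy samples. A discrete design can compete with all bounded-density inputs without reconstructing the function. For channels with finite capacity and no isolated symbols, the worst-case exponent is determined by the least eigenvalues of confusion matrices. For nondegenerate Gaussian channels on a cube, the loss is within logarithmic factors of $m^{-1/2}$ in every fixed dimension.

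Several questions remain. The general bounds differ by logarithmic factors, and the lower bounds concern the worst rate rather than each rate. We have not determined the optimal loss for noiseless samples or the computational cost of the design.

## Appendix A: Proof of Proposition 1

We use the restricted invertibility theorem of Bourgain and Tzafriri in the following form.

**Lemma 1** (Spielman and Srivastava [18]). *Let $v_1,\dots,v_s\in\mathbb R^r$ satisfy $\sum_iv_iv_i^{\sf T}=\mathrm{Id}$. Then some $\lfloor r/4\rfloor$ of them have a Gram matrix with least eigenvalue at least $r/(4s)$.*

Let the list have $n$ points, and put $s=192k$ and $d=2sL+1\le3sL$. We may assume that $n\ge d$ and that the $d$th largest eigenvalue $\eta$ of $G$ is positive. We must show that $\eta\le AL\eta_k$.

Let $e^{(1)},\dots,e^{(d)}$ be orthonormal eigenvectors with eigenvalues $\lambda_j\ge\eta$. Put $u_i=(e_i^{(j)})_{j\le d}$, so that $\sum_iu_iu_i^{\sf T}=\mathrm{Id}$. Define an $\mathbb R^d$-valued function $\psi$ of the output, and matrices $M_i$, by
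$$\psi_j=\frac{\sum_ie_i^{(j)}f_i}{\lambda_j\sum_if_i},\qquad M_i=\int\psi\psi^{\sf T}f_i.$$
By (3), $\int\psi f_i=u_i$ and $\sum_i\operatorname{tr}M_i=\sum_j\lambda_j^{-1}\le d/\eta$.

Let $N(t)$ count the indices with $\|u_i\|^2\ge t$. Some $t\in(0,1]$ has $tN(t)\ge s$, since otherwise
$$d=\int_0^1N(t)\,dt\le\int_0^1\min\{n,s/t\}\,dt\le s(1+L)<d.$$

Draw $s$ indices independently and uniformly from these $N(t)$. Let $\Gamma$ be the Gram matrix of the drawn unit vectors $u_i/\|u_i\|$, and let $M$ be the sum of the drawn $M_i$. One such unit vector has second-moment matrix at most $\mathrm{Id}/(tN(t))\preceq\mathrm{Id}/s$. Hence $\mathbb E\|\Gamma\|_F^2\le2s$. Also, $\mathbb E\operatorname{tr}M\le td/\eta$. By Markov's inequality, some draw has
$$\|\Gamma\|_F^2\le6s,\qquad\operatorname{tr}M\le9tsL/\eta.$$

Fix this draw, index it by $1,\dots,s$, and let $G'$ be its confusion matrix. Since $\operatorname{tr}\Gamma=s$, the eigenvalues of $\Gamma$ that are at least $1/2$ sum to at least $s/2$. By the Cauchy–Schwarz inequality, there are at least $s/24=8k$ of them. At most $s/48=4k$ eigenvalues of $M$ exceed $432tL/\eta$. Therefore, for all $h$ in a subspace of dimension $4k$, the vector $v=\sum_ih_iu_i$ satisfies
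$$\|v\|^2\ge\frac t2\|h\|^2,\qquad v^{\sf T}Mv\le\frac{432tL}\eta\|v\|^2.$$
For these $h$,
$$\|v\|^4=\Big(\int\langle\psi,v\rangle\sum_ih_if_i\Big)^2\le(h^{\sf T}G'h)(v^{\sf T}Mv),$$
and so $h^{\sf T}G'h\ge\eta\|h\|^2/(864L)$.

By the Courant–Fischer theorem, $G'\succeq\frac\eta{864L}\Pi$ for an orthogonal projection $\Pi$ of rank $4k$. Lemma 1 gives a $k\times k$ principal submatrix of $\Pi$ with least eigenvalue at least $1/192$. The confusion matrix of the corresponding sublist dominates that submatrix of $G'$. Hence $\eta_k\ge\eta/(864\cdot192L)\ge\eta/(AL)$. ∎

## Appendix B: Proof of Proposition 2

Index the active points by $1,\dots,n$, and let $G$ be their confusion matrix. Let $V\subset\mathbb R^n$ be spanned by the eigenvectors of $G$ with eigenvalue above $\Lambda$ and by the three vectors
$$\mathbf 1,\qquad(\beta(x_i))_i,\qquad(D(W_{x_i}\|PW))_i.$$
The last vector is finite because $\omega>0$, and $\dim V\le d$. Let $\xi_i=1$ for losers and $\xi_i=0$ for winners. The new weights are $\omega y_i$, where $y$ is an optimal vertex of the linear program
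$$\min\big\{\langle\xi,y\rangle:\ y\in[0,2+\delta]^n,\ y-\mathbf 1\perp V\big\}.$$
The program is feasible at $y=\mathbf 1$. A vertex has at most $d$ coordinates strictly between the bounds, which proves part 2.

Let $P'$ be the new vector and let $z=y-\mathbf 1$, so that $|z_i|\le2$. Orthogonality to $V$ preserves mass and energy. Together with (1), it also gives $I(P)-I(P')=D(P'W\|PW)$. The density of $PW$ is at least $\omega\sum_if_i$, and so
$$D(P'W\|PW)\le\chi^2(P'W\|PW)\le\omega\,z^{\sf T}Gz\le4\Lambda\omega n\le4\Lambda.$$
This proves part 1.

By duality, the value of the program is
$$\max_{v\in V}\sum_i\big[v_i-(2+\delta)(v_i-\xi_i)_+\big].$$
Put $\kappa_i=1$ for losers and $\kappa_i=-(1+\delta)$ for winners. In both cases, the $i$th term is at most $\kappa_i\int_0^1\mathbf 1\{v_i>t\}\,dt$. Since $\mathbf 1\in V$, the value is at most $\max_S\sum_{i\in S}\kappa_i$, where $S$ ranges over the sets $\{i:v_i>0\}$ with $v\in V$. This family does not depend on the coins and has VC dimension at most $d$. By Sauer's lemma, it has at most $\Phi=\sum_{i\le d}\binom ni$ members.

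Fix $S$ and let $u=\delta/3$. A pair contained in $S$ contributes $-\delta$ to the sum. A pair that meets $S$ once contributes $1$ or $-(1+\delta)$ with equal probability. The moment generating function of this contribution at $u$ is
$$e^{-u\delta/2}\cosh\big((1+\delta/2)u\big)\le e^{-u\delta/2+9u^2/8}\le1.$$
By independence, $\mathbb E\exp(u\sum_{i\in S}\kappa_i)\le1$. Summing over $S$ and applying Jensen's inequality bounds the expected maximum by $u^{-1}\log\Phi$. This proves part 3. ∎

## Appendix C: Proof of Proposition 3

Write $\theta=\theta_0$ and $f=\sum_{i\le2k}f_i$. Let $\varrho(t)=t^2$ for $|t|\le1$ and $\varrho(t)=2|t|-1$ otherwise. The function
$$\Psi(h)=\int f\,\varrho\Big(\frac{\sum_ih_if_i}f\Big)$$
is convex and even. If $\|h\|_\infty\le1$, then $\Psi(h)=h^{\sf T}Gh\ge\eta\|h\|^2$.

Suppose that the claim fails for every $k$-subset $a$, with a violating law $\pi^a$. Put $h^a=\mathbf 1_a-k\pi^a$ and $T_a=\{i:\pi_i^a\ge1/(2k)\}$. Then $T_a\subset a$ and $|T_a|<\theta k$. The coordinates of $h^a$ lie in $(1/2,1]$ on $a\setminus T_a$ and vanish outside $a$.

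For $0\le u\le f$ and $v\ge0$, we have $f\varrho((u-v)/f)\le9(\sqrt u-\sqrt v)^2$. This follows from $\varrho(t)\le t^2$ if $v\le4f$, and from $\varrho(t)\le2|t|$ if $v>4f$. Taking $u=\sum_{i\in a}f_i$ and $v=k\sum_i\pi_i^af_i$ gives $\Psi(h^a)\le9k\theta\eta$.

There are at least $2^k$ sets $a$ and at most $(2e/\theta)^{\theta k}$ possible sets $T_a$. Keep only those $a$ for which $T_a$ takes its most frequent value $T$. Let $\mathcal K$ be the convex hull of their vectors $\pm h^a$. On $\mathcal K$ we have $\Psi\le9k\theta\eta$, and all coordinates outside $T$ lie in $[-1,1]$.

Let $\mathcal K_T$ be the projection of $\mathcal K$ onto the coordinates in $T$. By the standard volume bound, it is covered by at most $17^{|T|}$ translates of $\mathcal K_T/8$. One translate therefore contains the projection of $h^a$ for at least
$$2^k(34e/\theta)^{-\theta k}>(3/2)^k$$
sets $a$. A Hamming ball of radius $k/10$ in $\{0,1\}^{2k}$ has at most $(20e)^{k/10}<(3/2)^k$ elements. So two of these sets satisfy $|a\triangle a'|>k/10$.

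The projection of $h^a-h^{a'}$ lies in $\mathcal K_T/4$. Hence, for some $w\in\mathcal K$, the vector
$$h=\tfrac49\big(h^a-h^{a'}-w/4\big)$$
vanishes on $T$. It belongs to $\mathcal K$, and so $\|h\|_\infty\le1$. The set $a\triangle a'$ is disjoint from $T$, and on it $|h_i|\ge\frac49(\frac12-\frac14)=\frac19$. Therefore
$$\eta k/810\le\Psi(h)\le9k\theta\eta,$$
which is false for $\theta=10^{-4}$. ∎

## Appendix D: Proof of Proposition 4

Condition (a) implies that $g\le L$ on $\mathcal C$. Thus $\beta_a$ takes values in $[1/2,1]$ on $\mathcal C$ and vanishes elsewhere. It also implies that
$$I\big((1-\delta)P_1+\delta P_2\big)\le I(P_1)+L\delta+\zeta\tag{7}$$
for all laws $P_1,P_2$ and $\delta\in[0,1]$. If $L\ge\overline D$, this follows from (1) with $P_1W$ as the reference output law. Otherwise, the left side is at most $I(P_1)+\delta C$ plus the binary entropy of $\delta$, and that entropy is at most $\delta\log(1/\zeta)+\zeta$.

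Put $\lambda=1/(4L)$. Since $P_a\le c\mu$, (1) and (b) give
$$B_{\beta_a}(R)\ge\tfrac34+\epsilon-\lambda(R+3\zeta).$$
Let $\delta=1-\widehat P(\mathcal C)$ and $P_1=\widehat P(\cdot\mid\mathcal C)$, with $P_1=\mu$ if $\delta=1$. By (1),
$$\mathbb E_{\widehat P}\beta_a\le\tfrac34-\lambda I(P_1)-\lambda D(P_1W\|Q)+\epsilon P_1(S_a)-\delta/2.$$
By (7), $I(P_1)\ge R-\Delta_{\sf I}-L\delta-\zeta$. Combining these three inequalities gives
$$\Delta_{\sf E}+\Delta_{\sf I}\ge\epsilon\big(1-P_1(S_a)\big)+\lambda D(P_1W\|Q)-\zeta/L.\tag{8}$$

Let $a$ be uniformly distributed. If $D(P_1W\|Q)>\gamma$ with probability at least $1/2$, the middle term of (8) has mean at least $\gamma/(8L)\ge\epsilon/8$, and we are done. Assume the contrary.

Let $n_0=2m/(\theta k)$. Put $\widehat a_i=*$ if $P_1(\mathcal C_i)<1/(2k)$ or if more than $n_0$ samples were taken in $\mathcal C_i$. Otherwise, let $\widehat a_i$ be an index $l$ that maximizes $P_1(\mathcal C_{i,l})$. Fewer than $\theta k/2$ cells receive more than $n_0$ samples. So (c) gives
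$$\sum_i\mathbb P[\widehat a_i\ne*]\ge\theta k/4.\tag{9}$$

We now use the change of measure familiar from bandit lower bounds [19]. Fix $i$ and the other coordinates of $a$. Stop the scheme if it requests more than $n_0$ samples in $\mathcal C_i$. The stopped experiment still determines $\widehat a_i$. Let $\mathbb P_l$ be its law when $a_i=l$, and let $\mathbb P_0$ be its law when the increment $\epsilon$ is removed from cell $i$.

The chain rule gives $\sum_lD(\mathbb P_0\|\mathbb P_l)\le n_0\epsilon^2/(2\sigma^2)$. By Pinsker's inequality and $2b\ge c$, the average total variation distance between $\mathbb P_0$ and $\mathbb P_l$ is at most
$$\nu:=\sqrt{n_0\epsilon^2/(4b\sigma^2)}\le\theta/24.$$
Since $b\ge2$, it follows that
$$\mathbb P[\widehat a_i=a_i]\le\tfrac1b\,\mathbb P_0[\widehat a_i\ne*]+\nu\le\tfrac12\,\mathbb P[\widehat a_i\ne*]+\theta/16.$$

Average over the other coordinates, sum over $i$ and use (9). The expected number of cells with $\widehat a_i\notin\{*,a_i\}$ is then at least $\theta k/16$. Each such cell has $P_1(\mathcal C_i\setminus S_a)\ge1/(4k)$. Thus $\mathbb E[1-P_1(S_a)]\ge\theta/64$, and (8) proves the claim. ∎
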